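# Bounded Loss in Dynamic Pricing with Money-Back Guarantees and Diffuse Return Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who sells a limited inventory with money-back guarantees (MBGs) should, in principle, base each decision on the date of every sale that may still be returned. We give a policy that ignores this information. It announces in advance when MBGs will end, and it takes prices from a dynamic program whose only state is the on-hand stock. If the return time has a density of bounded variation, its loss against the exact optimal policy stays bounded when demand and inventory are scaled by $k$. We assume Poisson arrivals, bounded valuations, smooth strongly concave revenue, interior fluid prices, and no prolonged near-tie between offering and withholding an MBG. Demand may vary over time, and the stock may run out repeatedly. For stationary demand and standard return-time distributions, the last two assumptions can be dropped. The result fails for a fixed return time. In a stationary regime where stock is scarce but lasts until the end of the season, we determine the optimal revenue up to a constant and show that every policy based on time and stock alone loses at least order $\log k$.

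*Key words:* revenue management; dynamic pricing; money-back guarantee; product return; bounded regret

## 1. Introduction

As many as one in five online purchases is sent back, and many returned items can be sold again before the season ends (Hu et al. 2019, Liu and Chen 2022). A retailer who offers a money-back guarantee (MBG) therefore holds two kinds of inventory. One is on the shelf. The other is with customers, and it may or may not come back in time.

Liu and Chen (2022) ask how such a retailer should set prices and when he should offer an MBG. With instant returns, they solve the problem by a one-dimensional dynamic program and a threshold rule. With positive return times, the state must record the dates of past sales. They then solve a fluid model, find that it may empty the shelf in mid-season and live on returns, and test a fluid heuristic by simulation. This leaves open whether any simple policy is close to the true optimum, and whether the threshold rule survives.

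The fluid model cannot answer these questions precisely. Even without returns, its value exceeds the optimal revenue by an amount that grows with the size of the system (Wang and Wang 2022). In this study, we compare directly with the optimal policy. We call a return time *diffuse* if it has a density of bounded variation. Throughout, valuations are bounded and revenue is smooth and strongly concave. We make three contributions.

First, for diffuse return times, we solve the retailer's problem up to an additive constant (Theorem 1). The policy uses a one-dimensional dynamic program in which returns are an outside Poisson stream, valued at fluid shadow prices. We require interior fluid prices and a margin condition on the MBG decision. We place no restriction on when or how often the fluid stock is zero. With stationary demand and standard return-time distributions, the guarantee holds at every inventory level without either requirement (Theorem 2).

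Second, under the assumptions of Theorem 1, the threshold rule survives in a strong form. The last day of the guarantee can be announced before the season starts. Moreover, outside any fixed neighborhood of that day, the optimal policy itself departs from this calendar on only a bounded expected number of sales. The bounded-loss guarantee extends to a finite menu of return windows.

Third, we show that some dispersion of the return time is necessary (Theorem 3). Take stationary demand, a fixed return time, and scarce stock that the fluid solution exhausts only at the end. Counting open guarantees then gives bounded loss, while every policy that looks only at the date and the shelf has unbounded loss.

Section 2 reviews the literature, and Section 3 presents the model. Sections 4 and 5 treat diffuse and fixed return times. Section 6 gives extensions, and Section 7 concludes. The proofs are in the appendix.

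## 2. Literature Review

Without returns, Gallego and van Ryzin (1994) show that a fixed price loses $O(\sqrt k)$ in a system of scale $k$. Jasin (2014) improves this to $O(\log k)$ by re-solving. For stationary, nondegenerate problems, Wang and Wang (2022) prove that re-solving is within $O(1)$ of the optimal policy, although the fluid value is $\Omega(\log k)$ away. We follow them in coupling a heuristic with the optimal policy. Their analysis concerns inventory constraints that bind at the end of the season. With returns, the constraint can bind at a continuum of times, and today's sales change future supply.

Cancellations and delayed purchases are studied by Aydin et al. (2017) and Dai et al. (2019). Liang, Jasin and Uichanco combine pricing with replenishment under returns. The closest models are those of Hu et al. (2019), who show that pricing with resalable returns is generally not Markovian and develop heuristics, and Liu and Chen (2022), who add the MBG decision. We know of no earlier bounded-loss guarantee for either model.

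Reusable resources raise a similar difficulty. Lei and Jasin (2020) give asymptotically optimal prices for deterministic durations. In steady state, Balseiro et al. (2023) show that the best stock-dependent prices are typically $\tilde\Theta(k^{1/3})$ below the fluid value when revenue is smooth. Kim and Randhawa (2018) find the same order in queues, and Bray (2026) measures the value of lookahead in a loss system. The steady-state analyses do not apply to a finite season with changing demand.

Several of our tools have precedents. Using fluid dual prices to obtain a one-dimensional dynamic program is standard in network revenue management (Liu and van Ryzin 2008). Our upper bound linearizes a value function along a reference path, in the spirit of Brown and Smith (2014). The comparison argument in Section A.1 is the usual one for monotone difference schemes (Crandall and Majda 1980). The martingale in Section A.5 is the one used by Jasin (2014) and Wang and Wang (2022).

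## 3. The Model

We use the model of Liu and Chen (2022) in continuous time, allowing time-varying demand and a general return time. The season is $[0,T]$. The initial stock is an integer $kc$, with $c>0$ and $k\ge1$. Customers arrive as a Poisson process of rate $k\lambda_t$. Up to the unit of time, this is the scaling in their Section 4.3. The letters $C$ and $\delta$ denote positive constants that may change from line to line and do not depend on $k$ or on the policy.

### 3.1. Consumer Valuations and Returns

A customer arriving at $t$ has a valuation with distribution $F_t$, whose support is $[0,\omega]$. The product fits with probability $\beta\in(0,1)$, and $\rho=1-\beta$. Under an MBG, a misfit is always returned for a full refund, at a hassle cost $h$ to the customer, and it can be resold.

She buys if her valuation exceeds the *perceived price* $\tilde p$. The posted price is $\beta\tilde p$ without an MBG ($m=0$) and $\tilde p-\rho h/\beta$ with one ($m=1$). Thus a sale earns $\beta\tilde p-\rho hm$ in expectation, net of refunds. We take $x=\lambda_t(1-F_t(\tilde p))$ as the decision and write $R_t(x)=\beta x\tilde p$.

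**Assumption 1.** We have $\delta\le\lambda_t\le C$, $R_t'(0)=\beta\omega$, and $-C\le R_t''\le-\delta$ on $[0,\lambda_t]$. The season splits into finitely many intervals, on each of which $\lambda_t$, $R_t'(x)$ and $R_t''(x)$ are Lipschitz in $(t,x)$.

For stationary demand, this holds if valuations have an increasing failure rate and a positive $C^2$ density on $[0,\omega]$.

Returns are independent across sales. Let $G(a)$ be the probability that an MBG sale is returned within time $a$, so that $G(\infty)=\rho$. The return time is *diffuse* if $G(a)=\int_0^a g$, with $g$ of bounded variation on $[0,T]$. It is *fixed* if $G(a)=\rho\mathbf 1\{a\ge\tau\}$.

### 3.2. The Retailer's Problem

Let $I_t$ be the on-hand stock. A policy $\pi$ chooses $x_t\in[0,\lambda_t]$ and $m_t\in\{0,1\}$ from the entire history before $t$, with $x_t=0$ when the shelf is empty. Its revenue and the optimal revenue are

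$$V^\pi=\mathbb E\,k\int_0^T[R_t(x_t)-\rho h\,m_tx_t]\,dt,\qquad V^*=\sup_\pi V^\pi .$$

A policy is *stock-only* if its decision is a function of $(t,I_{t-})$.

### 3.3. Fluid Model

With $y_t$ denoting the rate of MBG sales, the fluid model is

$$\bar V=\max_{0\le y_t\le x_t\le\lambda_t}\int_0^T[R_t(x_t)-\rho hy_t]\,dt$$

$$\text{subject to}\quad \bar I_t:=c-\int_0^tx_s\,ds+\int_0^tG(t-s)y_s\,ds\ge0\quad\text{for all }t.$$

An optimum $(x^*,y^*)$ exists by concavity and weak compactness, and $\bar I$ will denote its stock. The point $x=y=0$ is strictly feasible. The Lagrange multiplier theorem in $C[0,T]$ (Luenberger 1969, Section 8.3) therefore gives a finite measure $\nu\ge0$, supported on $\{t:\bar I_t=0\}$, with the following property. Put

$$v_t=\nu([t,T]),\qquad \psi_t=\int_{[t,T]}G(s-t)\,\nu(ds),\qquad b_t=(\psi_t-\rho h)^+ .$$

Then $(x_t^*,y_t^*)$ can be taken to maximize $R_t(x)-v_tx+(\psi_t-\rho h)y$ at every $t$. Conversely, a feasible solution admitting such a measure is optimal.

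Here $v_t$ is the shadow price of a unit on the shelf, $\psi_t$ is the expected value recovered from an MBG sale, and $b_t$ is the net benefit of the MBG option. All three are nonincreasing.

**Assumption 2.** (a) $\delta\le x_t^*\le\lambda_t-\delta$ for all $t$. (b) For every $\eta>0$, the set $\{t:|\psi_t-\rho h|\le\eta\}$ has measure at most $C\eta$.

We say that the fluid solution *switches off at* $t^*$ if $y_t^*=m_t^*x_t^*$ almost everywhere, where $m_t^*=\mathbf 1\{t<t^*\}$. Under (b), it switches off when $\psi$ falls to $\rho h$.

## 4. Diffuse Return Times

In this section the return time is diffuse and Assumption 1 holds. Then $\psi_t=\int_t^Tg(s-t)v_s\,ds$ is Lipschitz, and the fluid return rate $r_t=\int_0^tg(t-s)y_s^*\,ds$ is continuous.

### 4.1. The Poisson-Return Policy

Consider an *auxiliary problem* in which units arrive from outside as a Poisson process of rate $kr_t$, and each sale earns an extra credit $b_t$. Define

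$$\Pi_t(x)=R_t(x)+b_tx,\qquad H_t(z)=\max_{0\le x\le\lambda_t}\{\Pi_t(x)-zx\},$$

and let $X_t(z)$ be the maximizer, so that $x_t^*=X_t(v_t)$. The auxiliary value function satisfies

$$-\partial_tJ_t(n)=kH_t(q_t(n))+kr_t\,q_t(n+1),\qquad J_T=0. \tag{1}$$

Here $q_t(n)=J_t(n)-J_t(n-1)$ for $n\ge1$ is the marginal value of inventory. We set $q_t(0)=\beta\omega+b_t$, at which $H_t$ and $X_t$ both vanish.

Given a fluid solution that switches off at $t^*$, the **Poisson-return (PR) policy** for the real system is

$$m_t=m_t^*,\qquad x_t=X_t\big(q_t(I_{t-})\big).$$

It is stock-only, and its MBG calendar is known at time zero.

**Lemma 1.** *Under Assumption 2(a), for all $t$ and $n\ge0$,*

$$0\le q_t(n+1)\le q_t(n),\qquad (n-k\bar I_t)\,\big(q_t(n)-v_t\big)\le C .$$

The second inequality says that prices push the stock away from its fluid path with a force at most inversely proportional to the distance. It is what lets us avoid any assumption on the times at which the fluid stock is zero.

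### 4.2. Performance of the Policy

Let $N_t$ be the optimally controlled stock in the auxiliary problem, with $N_0=kc$. Write $\hat x_t=X_t(q_t(N_t))$, $\hat u_t=\hat x_t-x_t^*$ and $\gamma_t=-R_t''(x_t^*)$. Summing over the sale times $s$ of $N$, define

$$\Phi_t=\sum_{s<\min(t,t^*)}g(t-s)-kr_t,\qquad \Gamma=-\mathbb E\int_0^T\Phi_t\gamma_t\hat u_t\,dt .$$

Our replacement for the fluid benchmark is

$$U=J_0(kc)-k\int_0^Tr_tv_t\,dt+\Gamma .$$

To measure how far a policy departs from the MBG calendar, let

$$S(\pi)=\mathbb E\,k\int_0^T|\psi_t-\rho h|\,x_t\,\mathbf 1\{m_t\ne m_t^*\}\,dt .$$

**Proposition 1.** *Under Assumption 2, every policy satisfies $V^\pi\le U-S(\pi)/2+C$.*

**Proposition 2.** *If Assumption 2(a) holds and the fluid solution switches off at some $t^*$, then $V^{PR}\ge U-C$.*

Combining the two gives the main result.

**Theorem 1.** *Suppose that the return time is diffuse and Assumptions 1 and 2 hold. There is a constant $C$, independent of $k$, such that*

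(i) $V^*-V^{PR}\le C$;

(ii) *every policy satisfies* $S(\pi)\le2(V^*-V^\pi)+C$.

Revenue is of order $k$. Part (i) says that the full record of outstanding sales, together with the freedom to switch MBGs on and off, is worth only a bounded number of sales. Part (ii) describes the optimal policy itself. At times when $|\psi_t-\rho h|\ge\eta$, it makes at most $C/\eta$ expected sales that disagree with the calendar.

To see why, note that the real return rate differs from $kr_t$ by order $\sqrt k$. This error multiplies the fluctuations of the marginal value, which are large when the shelf is nearly empty. However, the time integrals of those fluctuations are only of order $1/\sqrt k$. A diffuse return time averages over the date on which a unit comes back, so only the integrals matter.

### 4.3. Stationary Demand

Call a diffuse return time *regular* if, for some $\tau\in(0,\infty]$, $g$ vanishes beyond $\tau$ and $g\ge\delta G>0$ on $(0,\min(\tau,T))$. Examples are the uniform distribution on $[0,\tau]$, the exponential and lognormal distributions, and the gamma and Weibull distributions with shape at least one. Each may also be truncated at a return deadline.

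**Theorem 2.** *Suppose that demand is stationary, Assumption 1 holds, $0<h<\beta\omega$, and the return time is regular. For every $c>0$, some optimal fluid solution switches off at a date $t^*$, and its PR policy satisfies $V^*-V^{PR}\le C$.*

These conditions involve only the primitives. The theorem covers very scarce stock, where the shelf may empty in mid-season. It also covers intermediate stock, where the fluid model is indifferent about MBGs over a whole interval and Assumption 2(b) fails.

## 5. Fixed Return Times

Now let demand be stationary, $0<h<\beta\omega$, and the return time fixed at $\tau\in(0,T)$. Define $x_h$ by $R'(x_h)=h$. The two inventory thresholds of Liu and Chen (2022) are

$$\underline c=(\beta T+\rho\tau)x_h,\qquad \bar c=Tx_h .$$

Suppose that there are rates $x_1,x_0$ with

$$R'(x_1)=\beta R'(x_0)+\rho h,\qquad \beta(T-\tau)x_1+\tau x_0=c,\qquad \rho x_1<x_0<x_h. \tag{2}$$

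By continuity, such rates exist for all $c$ in an interval just below $\underline c$. The fluid solution sells at rate $x_1$ with MBGs until $T-\tau$, and then at rate $x_0$ without them. Its stock first vanishes at $T$, and $\nu$ is a mass $R'(x_0)$ at $T$.

**Theorem 3.** *In this setting, suppose that Assumption 1 and (2) hold. Then*

(i) $V^*=k\bar V-\tfrac12|R''(x_0)|\,(x_0+\rho\beta x_1)\log k+O(1)$;

(ii) *a re-solving policy that tracks the stock and the number of open guarantees earns $V^*-O(1)$;*

(iii) *for all large $k$, every stock-only policy earns at most $V^*-\delta\log k$.*

Late in the season, returns have variance $k\rho x_1$ per unit time. A retailer who knows when guarantees expire faces only $k\rho\beta x_1$, because he is uncertain only about fit. With a fixed return time, the sales record predicts returns over arbitrarily short intervals. Part (iii) shows that no stock-only policy can make up for this information, even by smoothing its earlier sales.

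## 6. Extensions

### 6.1. A Menu of Return Windows

Suppose that the retailer chooses among finitely many return terms, such as a final sale, 7 days or 30 days. Term $m$ has a return density $g_m$ of bounded variation and total mass $\rho_m\le\rho$, with $g_0=0$. A sale earns $\beta\tilde p-\rho_mh$. The fluid model has one sales rate per term. Define $\psi^m$ from $g_m$ as before, and let $b_t=\max_m(\psi^m_t-\rho_mh)$, with maximizer $m_t^*$.

**Proposition 3.** *Suppose that Assumptions 1 and 2(a) hold. Suppose also that, for every $\eta>0$, the two largest values of $\psi_t^m-\rho_mh$ are within $\eta$ on a set of times of measure at most $C\eta$. Then the PR policy with calendar $m^*$ has bounded loss.*

Thus return windows can also be scheduled before the season.

### 6.2. Observed Decisions to Keep

In Section 6.1 of Liu and Chen (2022), the retailer learns when a customer decides to keep the product. Let $\bar G(a)$ be the probability that she is still undecided at age $a$.

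**Proposition 4.** *If $\bar G$ is continuous and $\bar G(T)>0$, then Theorem 1 remains true when policies observe decisions to keep.*

## 7. Conclusions

Under our assumptions, diffuse return times restore the simplicity of the instant-return model at a bounded cost. One date settles the return policy, and one state variable settles the price. Whether the sales record is valuable depends on how precisely it predicts the timing of returns.

Three questions remain. We do not give a tractable bounded-loss policy for a fixed return time when the shelf empties in mid-season. Our proofs use bounded valuations and strong concavity, so they exclude unbounded valuations and finite price lists. Finally, we treat one product, and substitution would destroy the monotonicity on which Lemma 1 rests.

## Appendix: Proofs

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. Integrals without limits are over $[0,T]$, and we often omit time subscripts. We use two facts without further mention.

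- A counting process with intensity at most $Ck$ differs from its compensator by a martingale whose supremum has norm at most $C\sqrt k$ (Doob's inequality).
- If $f$ is bounded and of bounded variation, then $|\int f\,dY|\le C\sup|Y|$ (integration by parts).

Sections A.1–A.4 assume a diffuse return time and Assumptions 1 and 2(a). Put $\bar q=\beta\omega+b_0$, and note that $v_t\le q_t(0)\le\bar q$ because $x^*_t>0$. The function $X$ is nonincreasing and Lipschitz, and $H'=-X$. Strong concavity gives

$$\Psi(x,z):=H(z)-\Pi(x)+zx\ge\delta\,(x-X(z))^2. \tag{3}$$

For $|y|\le\bar q$ and $z\in[0,\bar q]$,

$$|X(v+y)-x^*|\ge\delta|y|,\qquad |z-v+\gamma(X(z)-x^*)|\le C\,(X(z)-x^*)^2. \tag{4}$$

When the maximizer is interior, (4) follows from $R'(X(z))=z-b$ and Taylor's theorem. Otherwise it follows from Assumption 2(a). Since $R_t'(x_t^*)=v_t-b_t$, both $x^*$ and $\gamma$ have bounded variation.

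### A.1. Proof of Lemma 1

For $n\ge1$, (1) gives $q_T(n)=0$ and

$$-\partial_tq(n)=k\,\mathcal Fq(n),\qquad \mathcal Fq(n):=H(q(n))-H(q(n-1))+r\,[q(n+1)-q(n)]. \tag{5}$$

This is a Lipschitz differential equation on bounded sequences, so it has a unique solution. The expression $\mathcal Fq(n)$ is nondecreasing in $q(n\pm1)$.

*Comparison.* Let $\varphi$ be bounded and Lipschitz in $t\in[t_0,t_1]$, with $\varphi\ge q$ at $t=t_1$ and at $n=0$. Suppose that $-\partial_t\varphi(n)\ge k\mathcal F\varphi(n)$ at almost all times when $\varphi(n)<q(n)$. Then $f(t)=\sup_n(q_t(n)-\varphi_t(n))^+$ satisfies $f(t)\le Ck\int_t^{t_1}f$, so $q\le\varphi$. The same holds with the inequalities reversed.

Comparison with the constants $0$ and $q_{t_0}(0)$ on $[t_0,T]$ gives $0\le q_{t_0}(n)\le q_{t_0}(0)$. Comparison with the shifted solution $q(n+1)$ then gives monotonicity.

Write $Z=n-k\bar I_t$. For a constant $A\ge2\bar q$,

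$$-\partial_t(A/Z)=k(x^*-r)A/Z^2. \tag{6}$$

*Above the fluid path.* On $[t_0,T]$, let $\varphi=\min(\bar q,v_{t_0}+A/Z)$ for $Z>0$, and $\varphi=\bar q$ otherwise. The boundary inequalities hold. Where $\varphi(n)<q(n)$, we have $Z>A/\bar q\ge2$. By $H'=-X$, $v_{t_0}\ge v_t$ and (4),

$$\mathcal F\varphi(n)\le\frac{A\,X(v_t+A/Z)}{Z(Z-1)}-\frac{Ar}{Z(Z+1)}\le\frac A{Z^2}\Big(x^*-r-\frac{\delta A-C}{Z}\Big),$$

where $\delta$ and $C$ do not depend on $A$. For large $A$, (6) and comparison give $q_{t_0}(n)\le v_{t_0}+A/Z$ whenever $Z>0$.

*Below the fluid path.* Suppose that $Z<0$ at $t_0$, so that $\bar I_{t_0}>0$. If $v_{t_0}=0$, there is nothing to prove. Otherwise, $\bar I$ has a first zero $t_1>t_0$, and $v$ is constant on $[t_0,t_1]$. Let $\varphi=(v+A/Z)^+$ for $Z<0$, and $\varphi=0$ otherwise. Then $\varphi=0$ at $t_1$, and $\varphi(0)\le v\le q(0)$. Where $\varphi(n)>q(n)$, we have $|Z|>A/\bar q$ and

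$$\mathcal F\varphi(n)\ge\frac{A\,X(v+A/(Z-1))}{Z(Z-1)}-\frac{Ar}{Z(Z+1)}\ge\frac A{Z^2}\Big(x^*-r+\frac{\delta A-C}{|Z|}\Big).$$

For large $A$, comparison gives $q\ge v+A/Z$. In both cases, $Z(q-v)\le A$. ∎

### A.2. The Auxiliary System

Let $\kappa(n)=q(n)-q(n+1)\ge0$ for $n\ge0$, and $\kappa(-1)=0$. Consider a stock process $n_t$ that falls at rate $kx_t$ and rises at rate $\Lambda_t\le Ck$. Fix $i\ge0$ and let $j=n_t+i$. When $j\ge1$, (5) shows that the drift of $q_t(j)$ is

$$k\big[\Psi(x,q(j-1))-\Psi(x,q(j))\big]-(\Lambda-kr)\,\kappa(j). \tag{7}$$

**Lemma A1.** *If $x=X(q(n_t))$ and $\mathbb E\int(\Lambda-kr)^2\le Ck$, then $\mathbb E\,k\int\kappa(n_t+i)^2\le C$ for all $i\ge0$.*

*Proof.* Take $j=n_t+i+1$. The bracket in (7) equals $-\eta$, where

$$\eta=\int_{q(j)}^{q(j-1)}(X(z)-x)\,dz\ge0.$$

We claim that $2\eta+x\kappa(j-1)^2\ge\delta\kappa(j-1)^2$. This is clear if $x\ge\lambda/2$. Otherwise, note that to the left of $q(0)$, the function $X$ has slope at most $-1/C$ until it reaches $\lambda$. Hence $X(q(j-1)-y)-x\ge\min(y/C,\lambda/2)$ for $y\ge0$, which gives the claim.

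The bounded process $(\bar q+1-q(j))^2$ therefore has drift at least

$$\delta k\,\kappa(j-1)^2-C|\Lambda-kr|\,\kappa(j).$$

With $\alpha_i^2=\mathbb E\,k\int\kappa(n_t+i)^2$, Cauchy–Schwarz gives $\alpha_i^2\le C+C\alpha_{i+1}$. Since $\sup_i\alpha_i$ is finite, it is at most $C$. ∎

Put $K=\kappa(N-1)+\kappa(N)+\kappa(N+1)$.

**Lemma A2.** $\ \big\|\sup_t|k\int_0^t\hat u|\big\|+\big\|k\int(\hat u^2+K)\big\|\le C\sqrt k$.

*Proof.* The process $Z=N-k\bar I$ equals $-k\int_0^t\hat u$ plus a martingale with unit jumps at rate at most $Ck$. By Lemma 1, and because $X$ is nonincreasing and Lipschitz, $-Z\hat u\le C$. So $Z^2$ has drift at most $Ck$, and $\mathbb EZ_t^2\le Ck$. The martingale part of $Z^2$ then has variance at most $Ck^2$, so $\mathbb E\sup Z^2\le Ck$. This bounds the first term.

Next, use the rate $x^*$ in the auxiliary problem whenever stock is available. The number of lost sales is the largest cumulative excess of demand over supply. Since $\bar I\ge0$, its mean is at most $C\sqrt k$. Thus $J_0(kc)\ge k\int\Pi(x^*)-C\sqrt k$.

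Also, $J_t(N_t)+k\int_0^t\Pi(\hat x)$ is a martingale with bounded jumps at rate at most $Ck$. So $\|k\int\Pi(\hat x)-J_0(kc)\|\le C\sqrt k$. By (3),

$$\delta k\int\hat u^2\le k\int\Pi(x^*)-k\int\Pi(\hat x)+k\int v\hat u .$$

Since $v$ has bounded variation, it follows that $\|k\int\hat u^2\|\le C\sqrt k$.

Lemma A1 and Cauchy–Schwarz handle $\kappa(N)$ and $\kappa(N+1)$. For $\kappa(N-1)$, consider the bounded process $\kappa(N)^2$.

- When $N\ge1$, (7) shows that $\kappa(N)$ has nonnegative drift. So $\kappa(N)^2$ has drift at least $k\hat x\,(\kappa(N-1)-\kappa(N))^2$.
- When $N=0$, the drift of $\kappa(N)$ is at least $b'-kr\kappa(0)$. So $\kappa(N)^2$ has drift at least $-C-Ck\kappa(N)^2$.

Lemma A1 now gives $\mathbb E\,k\int\hat x\,\kappa(N-1)^2\le C$. Finally, either $\hat x\ge x^*/2$ or $|\hat u|\ge x^*/2$. Hence $\kappa(N-1)\le C\hat u^2+C\sqrt{\hat x}\,\kappa(N-1)$, and Cauchy–Schwarz completes the proof. ∎

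### A.3. Coupling with the Real System

Fix a policy. Let $s_i$ be the time of its $i$th MBG sale, and $D_i$ the time until that item is returned (infinite if it is kept). The $D_i$ are i.i.d. and independent of the arrivals. For $t\ge s_i$,

$$\xi_i(t)=\frac{\mathbf 1\{D_i>t-s_i\}}{1-G(t-s_i)}-1$$

is a bounded martingale. Its only jump occurs at the return and has size at most $1/\beta$. The real return intensity is

$$\Lambda_t=\sum_{s_i<t}g(t-s_i)\,(1+\xi_i(t-)).$$

It is at most $Ck$, because at most $kc$ units are with customers.

We run $N$ alongside the real system. Each customer has a uniform label in $[0,\lambda_t]$. She buys in the real system if the label is below $x_t$, and in the auxiliary system if it is below $\hat x_t$. Each real return is copied to $N$ with probability $\min(1,kr/\Lambda)$, and $N$ receives further units at rate $(kr-\Lambda)^+$. In the joint filtration, $N$ is a Markov process with its original rates. In particular, $\Gamma$ does not depend on the policy.

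Let $M_t$ count the customers up to $t$ who belong to exactly one of two groups: real MBG buyers, and auxiliary buyers before $t^*$. Then

$$\Lambda-kr=\Phi+\Theta+\Xi,\qquad \Xi_t=\sum_{s_i<t}g(t-s_i)\,\xi_i(t-),$$

where $\Theta_t$ is a sum of at most $M_t$ terms of the form $\pm g(t-s)$.

**Lemma A3.** (i) *We have $\|\sup_t(|\Phi_t|+|\Xi_t|)\|\le C\sqrt k$ and $|\Theta_t|\le CM_t$.*

(ii) *If $\zeta=-\gamma\hat u+e$ and $\|k\int|e|\|\le C\sqrt k$, then*

$$\Big|\mathbb E\int(\Lambda-kr)\zeta-\Gamma\Big|\le C\big(1+\|M_T\|/\sqrt k\big).$$

*Proof.* (i) The bound on $\Theta$ is immediate. The process $\Phi_t$ integrates $g(t-s)m_s^*$ against cumulative auxiliary sales minus $k\int_0^sx^*$, so Lemma A2 bounds it.

For $\Xi$, write $g$ as a mixture of step functions $\mathbf 1\{\cdot>a\}$ with respect to a finite signed measure. By Minkowski's inequality, it suffices to bound, uniformly in $a$, the supremum over $t$ of

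$$\sum_{s_i+a\le t}\xi_i(s_i+a)+\sum_{s_i+a\le t}\big[\xi_i(t)-\xi_i(s_i+a)\big].$$

The first sum is a partial sum of bounded, centered i.i.d. variables. Its length is at most the total number of arrivals, which is independent of them. The second sum is a martingale with variance at most $Ck$, because the $\xi_i$ have no common jumps. Doob's inequality bounds both.

(ii) Part (i) and Cauchy–Schwarz handle $e$. The term with $\Phi$ is $\Gamma$. Since $g$ and $\gamma$ have bounded variation,

$$\Big|\int\Theta\gamma\hat u\Big|\le CM_T\sup_t\Big|\int_0^t\hat u\Big|,$$

and this has mean at most $C\|M_T\|/\sqrt k$ by Lemma A2.

It remains to show that $|\mathbb E\int\Xi\gamma\hat u|\le C$. Let $f_{s,t}(n)=\mathbb E[\hat u_t\mid N_s=n]$. Run two auxiliary systems from $n+1$ and $n$, with the same customers and incoming units. The first has the higher sales rate until it makes one extra sale, and afterwards they coincide. Thus

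$$\int_s^T|f_{s,t}(n+1)-f_{s,t}(n)|\,dt\le1/k. \tag{8}$$

For fixed $t$, the processes $\xi_i(s)$ and $f_{s,t}(N_s)$ are bounded martingales of finite variation, and $\xi_i(s_i)=0$. They can jump together only at $\sigma=s_i+D_i$. Conditionally on the history at $s_i$,

$$\big|\mathbb E[\xi_i(t)\hat u_t]\big|\le\beta^{-1}\,\mathbb E\big[\mathbf 1\{\sigma\le t\}\,|f_{\sigma,t}(N_{\sigma-}+1)-f_{\sigma,t}(N_{\sigma-})|\big].$$

By (8), each MBG sale contributes at most $C/k$. The expected number of sales is at most $Ck$. ∎

### A.4. Proofs of Propositions 1 and 2 and Theorem 1

We have $\mathbb E\,k\int\psi mx=\mathbb E\int\Lambda v$ and $(\psi-\rho h)m=b-|\psi-\rho h|\mathbf 1\{m\ne m^*\}$. Therefore

$$V^\pi=\mathbb E\,k\int\Pi(x)-\mathbb E\int\Lambda v-S(\pi). \tag{9}$$

*Proof of Proposition 1.* Let $d=I-N$. Define $Q=d\,q(N+1)$ if $d\ge0$, and $Q=d\,q(N)$ if $d<0$. Then $Q_0=Q_T=0$. We claim that

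$$\operatorname{drift}(Q)+k[\Pi(x)-\Pi(\hat x)]\le-k\Psi(x,z)+(\Lambda-kr)z', \tag{10}$$

for some $z$ and $z'$ that are both within $K$ of $q(N)$.

Suppose that $d\ne0$. Let $j=N+1$ if $d>0$, and $j=N$ if $d<0$. Since $d$ changes by at most one at a jump, the same formula for $Q$ applies after the jump. By (7), the product rule and $\Psi(\hat x,q(N))=0$,

$$\operatorname{drift}(Q)=-k|d|\,\Psi\big(\hat x,q(N+\operatorname{sgn}d)\big)-k(x-\hat x)z+(\Lambda-kr)z'. \tag{11}$$

Here $z=q(j)$ if $x\ge\hat x$, and $z=q(j-1)$ otherwise. Likewise, $z'=q(j)$ if $\Lambda\ge kr$, and $z'=q(j+1)$ otherwise. If $d=0$, then (11) holds without its first term, with $z=q(N)$ and $z'=q(N+1)$.

Now

$$\Pi(x)-\Pi(\hat x)-(x-\hat x)z=\Psi(\hat x,z)-\Psi(x,z).$$

If $z=q(N)$, then $\Psi(\hat x,z)=0$. Otherwise, $z=q(N+\operatorname{sgn}d)$ and $|d|\ge1$, so the first term of (11) absorbs $k\Psi(\hat x,z)$. This proves (10).

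Put $\mathcal D=S(\pi)+\mathbb E\,k\int\Psi(x,z)$. Integrate (10), and use (9) together with $\mathbb E\,k\int\Pi(\hat x)=J_0(kc)$. This gives

$$V^\pi\le J_0(kc)-k\int rv-\mathcal D+\mathbb E\int(\Lambda-kr)(z'-v).$$

By (4), $|z'-v+\gamma\hat u|\le C(\hat u^2+K)$. Lemmas A2 and A3 yield

$$V^\pi\le U-\mathcal D+C\big(1+\|M_T\|/\sqrt k\big). \tag{12}$$

The intensity of $M$ is at most $k|x-\hat x|+kx\mathbf 1\{m\ne m^*\}$. By (3), $|x-\hat x|\le C\sqrt{\Psi(x,z)}+CK$. By Assumption 2(b), for every $\eta>0$,

$$\int x\mathbf 1\{m\ne m^*\}\le C\eta+\eta^{-1}\int|\psi-\rho h|\,x\,\mathbf 1\{m\ne m^*\}.$$

Optimizing $\eta$ on each sample path and using Lemma A2, we obtain $\|M_T\|\le C\sqrt k\,(1+\sqrt{\mathcal D})$. So (12) gives

$$V^\pi\le U-\mathcal D/2+C\le U-S(\pi)/2+C. \qquad∎$$

*Proof of Proposition 2.* Under the PR policy, both systems use the same sales rate, which is nondecreasing in the stock. A sale made in only one system therefore reduces $|I-N|$ by one. The distance can grow only when a unit arrives in just one system. Let $B_t$ count those unmatched arrivals. The number of unmatched sales is then at most $B_t$, and so is $M_t$.

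The intensity of $B$ is $|\Lambda-kr|$. By Lemma A3(i),

$$\|B_t\|\le C\sqrt k+C\int_0^t\|B_s\|\,ds .$$

Gronwall's inequality gives $\|B_T\|\le C\sqrt k$. Hence $M_T$, $\sup|\Lambda-kr|$ and $k\int|x-\hat x|$ all have norm at most $C\sqrt k$. By Lemma A1, so does $k\int\kappa(I)$.

Applying (1) to $J_t(I_t)$ and using (9),

$$V^{PR}=J_0(kc)-k\int rv+\mathbb E\int(\Lambda-kr)\,(q(I+1)-v).$$

By (4) with $z=q(I)$,

$$|q(I+1)-v+\gamma\hat u|\le\kappa(I)+C\big(\hat u^2+|x-\hat x|\big).$$

Lemmas A2 and A3(ii) give $|V^{PR}-U|\le C$. ∎

*Proof of Theorem 1.* The two propositions give $V^\pi+S(\pi)/2\le V^{PR}+C\le V^*+C$ for every $\pi$. Both parts follow. ∎

### A.5. The End of the Season

Let demand be stationary and $\tau<T$. We consider three settings, in each of which $\nu$ is a single mass $v=R'(x_0)$ at $T$.

- **(F)** The real system of Theorem 3.
- **(T)** The real system of Theorem 2, with $c\in[\underline c,\bar c]$. Take $x^*\equiv x_0:=x_h$ and $v=h$, and define $t^*\in[0,T-\tau]$ by $c=(T-\rho t^*)x_h$. This solution meets the optimality conditions, with $b\equiv0$.
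- **(A)** The auxiliary system of (T), with stock denoted by $I$, $m\equiv0$, and revenue $V^\pi=\mathbb E\,k\int R(x)-kh\int r$.

In (T) and (A), $r$ is Lipschitz, $r\le\rho x_0$ and $r_T=0$. In all three settings, $\bar I_t\ge\delta(T-t)$. We may assume that $k$ is large.

Put $\ell=\min(\tau,T-\tau)/2$, $t_0=T-\ell$, $s=T-t$, $u=x-x_0$, $\gamma=-R''(x_0)$ and $L=\log k$. Let $\sigma^2=x_0+\rho\beta x_1$ in (F), and $\sigma^2=x_0$ otherwise. The expected inventory balance at $T$ gives

$$k\bar V-V^\pi=\mathbb E\Big[k\int\Delta_t\,dt+vI_T\Big], \tag{13}$$

where $\Delta_t\ge0$ is the shortfall of $R(x)-vx+(vG(s)-\rho h)mx$ from its maximum.

Let $D(u)=R(x_0)+vu-R(x_0+u)$. For $t\ge t_0$, we have $\Delta_t\ge D(u)+\delta mx$, with equality if $m=0$. In (A), $\Delta_t=D(u)$ at all times. In (F), $\Delta_t\ge\delta(mx-x_1)^2$ for $t<T-\tau$.

Let $Y_t$ be the conditional expected number of returns in $(t,T]$ from sales already made. In (A), let $Y_t=k\int_t^Tr$. On $[t_0,T]$, define $Z=I+Y-ksx_0$. Then $Z_T=I_T$ and

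$$dZ=k\,[-u+G(s)mx]\,dt+dW,$$

where $W$ is a martingale of finite variation with jumps of size at most one. Its number of jumps in an interval of length $y\ge1/k$ has norm at most $Cky$. Summing over dyadic ranges of $s$ and applying the Burkholder–Davis–Gundy inequality gives, for $ks\ge1$,

$$\mathbb E\sup_{t'\le t}\Big|\int_{t_0}^{t'}\frac{dW_a}{k(T-a)}\Big|^4\le\frac C{(ks)^2}. \tag{14}$$

Fix a small $\varepsilon>0$. Let $w$ be the integral in (14), stopped at the first time $\theta$ when its absolute value exceeds $\varepsilon$ or $ks=1/\varepsilon$. Then $|w|\le2\varepsilon$, $\|w_t\|\le C(ks)^{-1/2}$ and $\mathbb E\,k\int_{t_0}^T|w|^3\le C$. Define

$$\mathcal E=\mathbb E\Big[k\int_0^{t_0}\Delta+k\int_{t_0}^T\big((u-w)^2+mx\big)+I_T\Big].$$

**Lemma A4.** (i) *In all three settings, every policy satisfies $k\bar V-V^\pi\ge\gamma\sigma^2L/2+\delta\mathcal E-C$.*

(ii) *In (F) and (A), a re-solving policy satisfies $k\bar V-V^\pi\le\gamma\sigma^2L/2+C$.*

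*Proof.* (i) Let $\mathcal B=\mathbb E\int_{t_0}^\theta d[W]/(ks)$, where $[W]$ is the sum of squared jumps. The martingale isometry and the product rule for $wZ$ give

$$\mathbb E\,k\int_{t_0}^Tw^2=\mathcal B,\qquad \mathbb E\,k\int_{t_0}^Tuw=\mathcal B+\mathbb E\Big[k\int_{t_0}^TwG(s)mx-w_TI_T\Big].$$

Strong convexity and Taylor's theorem give

$$D(u)\ge\gamma uw-\gamma w^2/2-C|w|^3+\delta(u-w)^2.$$

For small $\varepsilon$, the costs of $mx$ and $I_T$ in (13) absorb the terms $wG(s)mx$ and $w_TI_T$. Therefore

$$k\bar V-V^\pi\ge\gamma\mathcal B/2+\delta\mathcal E-C. \tag{15}$$

By (14), $\mathbb P(\theta<t)\le C/(ks)^2$. Cauchy–Schwarz on dyadic ranges then shows that extending the integral in $\mathcal B$ to $ks=1/\varepsilon$ adds at most $C$.

A sale without an MBG contributes $1$ to $[W]$. In (F), an expiring guarantee contributes $\rho\beta$ in expectation. Thus

$$\mathcal B\ge\int_{1/(\varepsilon k)}^\ell\mathbb E\big[(1-m_t)x_t+\rho\beta\,(mx)_{t-\tau}\big]\frac{ds}s-C,$$

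where the second term is present only in (F). We have $|(1-m)x-x_0|\le|w|+|u-w|+mx$ and $\int\mathbb E|w|\,ds/s\le C$. On the same range, any process $f$ satisfies $\int\mathbb E|f|\,ds/s\le(\mathbb E\,k\int f^2)^{1/2}$. Apply this to $u-w$, to $mx$, and in (F) to $(mx)_{t-\tau}-x_1$. It gives $\mathcal B\ge\sigma^2L-C(1+\sqrt{\mathcal E})$, which with (15) proves (i).

(ii) Follow the fluid solution until $t_0$, whenever stock is available. A stock-out before $t_0$ has probability at most $Ce^{-\delta k}$. This period therefore costs $O(1)$, and $\mathbb EZ_{t_0}^4\le Ck^2$.

After $t_0$, set $m=0$ and $u=Z/(ks)$. Stop selling at the first time $\theta'$ when $|Z|>\varepsilon ks$, or $Y>(x_0-2\varepsilon)ks$, or $ks=1/\varepsilon$. Before $\theta'$, we have $I\ge\varepsilon ks$, so the policy is feasible, and $du=dW/(ks)$. Hence the stopped process $u$ obeys the bound in (14).

For small $\varepsilon$, the condition on $Y$ is never met in (A). In (F), $Y/\rho$ is dominated by a Poisson process in $s$ of rate $kx_1$, and $\rho x_1<x_0-3\varepsilon$. By the fourth-moment maximal inequality, the condition is met by time $t$ with probability at most $C/(ks)^2$. So $\mathbb P(\theta'\le t)\le C/(ks)^2$ and $\mathbb E\,k(T-\theta')\le C$.

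The cost after $\theta'$ is therefore bounded, and so is $\mathbb EI_T=\mathbb E[Z_{\theta'}+k(T-\theta')x_0]$. Finally,

$$\mathbb E\,k\int_{t_0}^{\theta'}D(u)\le\frac\gamma2\,\mathbb E\int_{t_0}^{\theta'}\frac{d[W]}{ks}+C\le\frac\gamma2\sigma^2L+C,$$

where in (A) we use $r_t\le Cs$. ∎

### A.6. Proof of Theorem 2

*Case 1: $\tau<T$ and $c>\bar c$.* The solution $x^*=\min(c/T,\arg\max R)$, $y^*=0$ is optimal, with constant $v=R'(x^*)<h$. Assumption 2 holds, and Theorem 1 applies.

*Case 2: $\tau<T$ and $\underline c\le c\le\bar c$.* By Lemma A4 in setting (A),

$$J_0(kc)-k\int rv\ge k\bar V-\gamma x_hL/2-C,$$

and the optimal auxiliary policy has $\mathcal E\le C$. Since $\|w_t\|\le C(ks)^{-1/2}$, it follows that $\int\|\hat u_t\|\,dt\le C/\sqrt k$. Lemma A3(i) then gives $|\Gamma|\le C$. By Proposition 2 and Lemma A4(i) in setting (T),

$$V^{PR}\ge k\bar V-\gamma x_hL/2-C\ge V^*-C.$$

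*Case 3: $\tau\ge T$, or $\tau<T$ and $c<\underline c$.* We verify Assumption 2. Note that $x_t^*=X_t(v_t)$ is left-continuous. Since $\psi_t\le\rho v_t$,

$$v_t-b_t\ge\min(v_t,\ \beta v_t+\rho h). \tag{16}$$

*Step 1: if $\tau<T$, then $v_T>h$.* Suppose that $v_T\le h$. By (16), $x_t^*\le x_T^*$, so $r\le\rho x_T^*$. Also, $x_T^*\ge x_h$. Hence $\bar I$ is strictly decreasing just before $T$, and is positive there.

If $\nu$ charged $[0,T)$, its support would have a last point $t'<T$. We would have $\bar I_{t'}=0$ and $x^*=x_T^*>r$ on $(t',T]$, which is infeasible. So $v$ and $x^*$ are constant, and $y^*=0$ after $T-\tau$. Now $\bar I_T\ge0$ forces $c\ge\underline c$, a contradiction.

*Step 2: Assumption 2(b).* For $t>(T-\tau)^+$, regularity gives

$$-\psi_t'=\int_{(t,T]}g(s-t)\,\nu(ds)\ge\delta\psi_t\quad\text{almost everywhere.}$$

If $\tau<T$ and $t\le T-\tau$, then $\psi_t\ge\rho v_T>\rho h$. Since $h>0$, (b) follows. Moreover, $t^*>T-\tau$ when $\tau<T$.

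*Step 3: Assumption 2(a).* By (16), $x_t^*\le\arg\max R<\lambda$, and $x_t^*=\arg\max R$ if $v_t=0$. If $v_t>0$, let $t^+$ be the first point of the support of $\nu$ in $[t,T]$. Then $\bar I_{t^+}=0$, and $x^*$ is nonincreasing on $[t,t^+]$. Consequently,

$$\bar I_t>0\quad\text{implies}\quad x_t^*>0. \tag{17}$$

If $t^*=0$, then $b\equiv0$. So $x^*$ is nondecreasing, and it is positive at time zero by (17).

If $t^*>0$, then $r>0$ just after zero by (17). Suppose that $r$ has a first zero $t_1\in(0,T]$. Then $x^*=0$ almost everywhere on the nonempty interval $((t_1-\tau)^+,\min(t_1,t^*))$. There $r>0$, so $\bar I>0$, contradicting (17). Thus $r>0$ on $(0,T]$.

Finally, $\bar I_{t^+}=0$ implies $t^+\ge c/\lambda$ and, by left-continuity, $x^*_{t^+}\ge r_{t^+}$. So $x_t^*\ge\min_{[c/\lambda,T]}r>0$ whenever $v_t>0$. Theorem 1 applies. ∎

### A.7. Proof of Theorem 3

Parts (i) and (ii) are Lemma A4 in setting (F). For (iii), it suffices by that lemma to find $\eta>0$ such that every stock-only policy has $\mathcal E>\eta L$ for large $k$. We may assume that no MBG is offered after $T-\tau$, since removing those MBGs raises revenue and leaves the stock unchanged. Suppose that $\mathcal E\le\eta L$, with $\eta\le1$. Then $\mathbb E\,k\int_{t_0}^Tu^2\le CL$.

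*Step 1: choosing a time.* Let $P_t$ count the customers in $(t-\tau,T-\tau]$ whose label is below $x_1$. It is Poisson with mean $ksx_1$. We have

$$Z_t-ksu_t=\mathbb E_t\Big[I_T+k\int_t^T(u-w)\Big]+ks(w_t-u_t),$$

$$\mathbb E|Y_t-\rho P_t|\le k\int_{t-\tau}^{T-\tau}\mathbb E|mx-x_1| ,$$

where $\mathbb E_t$ conditions on the history at $t$.

Average over $s\in[k^{-1/2},\ell/2]$ with weight proportional to $ds/s$. For $f\ge0$, the Cauchy–Schwarz and Hardy inequalities bound the averages of $\sqrt{ks}\,f(s)$ and $\sqrt{k/s}\int_0^sf$ by $C(k\int_0^\ell f^2/L)^{1/2}$. Apply this to $\mathbb E|u-w|$, $\mathbb E|(mx)_{t-\tau}-x_1|$ and $\mathbb E|u|$. The average of $\mathbb E\,k\int_{t-s}^tu^2$ is at most $C$ by Fubini's theorem, and $\mathbb EI_T/\sqrt{ks}\le Lk^{-1/4}$.

By Markov's inequality, for large $k$ there is an $s$ in this range such that, with $n=\sqrt{ks}$,

$$\mathbb E|Z_t-ksu_t|+\mathbb E|Y_t-\rho P_t|\le C\sqrt\eta\,n,\qquad n\,\mathbb E|u_t|+\mathbb E\,k\int_{t-s}^tu^2\le C. \tag{18}$$

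*Step 2: the stock would have to reveal the open guarantees.* Since the policy is stock-only, $Z_t-ksu_t=Y_t-\chi(I_t)$ almost surely, for a deterministic function $\chi$. By (18), $\mathbb E|I_t-ks(x_0-\rho x_1)|\le Cn$. So there is a set $\mathcal J$ of at most $Cn$ integers such that, for small $\eta$, the event

$$\mathcal A=\{I_t\in\mathcal J,\ |Y_t-\chi(I_t)|\le\eta^{1/4}n\}$$

has probability at least $1/2$.

*Step 3: it cannot.* Let $\mathbb Q$ be the law obtained by selling at the constant rate $kx_0$ on $(t-s,t]$, allowing negative stock. Since $t-s\ge T-\tau$, this changes neither the returns nor $Y_t$. Under $\mathbb Q$, the stock $I_t$ contains an independent Poisson term of mean $n^2x_0$. Its point probabilities given $Y_t$ are therefore at most $C/n$.

By (18) and the point probabilities of $P_t$, the variable $Y_t$ lies in any given interval of length $2\eta^{1/4}n$ with probability at most $C(\eta^{1/4}+1/n)$. Summing over $\mathcal J$ gives $\mathbb Q(\mathcal A)\le C(\eta^{1/4}+1/n)$.

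On the history up to $t$, the relative entropy is

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\mathbb E\,k\int_{t-s}^t\Big[x\log\frac x{x_0}-x+x_0\Big]\le\mathbb E\,k\int_{t-s}^t\frac{u^2}{x_0}\le C.$$

The data-processing inequality gives $\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))\le C+\log2$. No constant here depends on $\eta$, so this contradicts $\mathbb P(\mathcal A)\ge1/2$ for small $\eta$ and large $k$. ∎

### A.8. Proofs of Propositions 3 and 4

*Proposition 3.* The credit $b$ is still nonnegative, nonincreasing and Lipschitz. So Sections A.1 and A.2 are unchanged, with $r_t=\int_0^tg_{m_s^*}(t-s)x_s^*\,ds$.

The gap between the two best terms is Lipschitz and vanishes at every change of $m^*$. The margin condition therefore allows only finitely many changes. Hence $s\mapsto g_{m_s^*}(t-s)$ has bounded variation, as the bound on $\Phi$ requires.

In Section A.3, attach to each real sale the density of its own term, and to each auxiliary sale the density $g_{m_s^*}$. Bound $\Xi$ separately for each term. Let $M$ count the customers who buy in only one system or under a term other than $m^*$. In $S(\pi)$, replace $|\psi-\rho h|$ by $b-(\psi^m-\rho_mh)$. Section A.4 then applies as written. ∎

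*Proposition 4.* Let $D_i$ be the time until the customer either keeps or returns the product, and replace $1-G$ by $\bar G$ in $\xi_i$. The formula for $\Lambda$ still holds. Each $\xi_i$ is still a bounded martingale with a single jump, at which $N$ rises by one or does not move. The variables $\xi_i(s_i+a)$ are still i.i.d. Sections A.3 and A.4 use no other property of the $\xi_i$. ∎
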